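\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\E}{\mathbf E}
\newcommand{\HH}{\mathbf H}\newcommand{\J}{\mathbf J}\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}\newcommand{\I}{\mathbf I}\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbb R}\newcommand{\cE}{\mathcal E}\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}\newcommand{\oP}{o_{\mathbb P}}\newcommand{\OP}{O_{\mathbb P}}

\begin{document}
\title{Multiscale limit theorems for spectral embeddings of stochastic blockmodels with singular covariance}
\author{Claude}
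\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a central limit theorem for the adjacency and Laplacian spectral embeddings of a stochastic blockmodel in the directions where zero block probabilities make the usual limiting covariance vanish. Each cluster is asymptotically Gaussian on a hierarchy of scales, which is determined by the graph of nonzero block probabilities. If that graph is connected and the block probability matrix is positive definite, then each block at distance $r\ge1$ from block $k$ gives cluster $k$ one principal axis of relative width $(n\rho_n)^{-r/2}$, where $n\rho_n$ is the order of the degrees. We then find the limit of the Chernoff information between the Gaussians fitted to two clusters. In connected non-bipartite models it is of order $n\rho_n$, even when the first-order theory makes it infinite. In such models of full rank, for two blocks with no common neighbor, it is asymptotically four times as large for the Laplacian embedding as for the adjacency embedding.
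\end{abstract}

\section{Introduction}

Many procedures for inference on graphs represent the vertices by the leading eigenvectors of the adjacency matrix or of the normalized Laplacian, and then fit a Gaussian mixture to the resulting points. For stochastic blockmodels this practice rests on the central limit theorems of Athreya et al.\ \cite{athreya} for the adjacency spectral embedding (ASE) and of Tang and Priebe \cite{tp} for the Laplacian spectral embedding (LSE). Tang and Priebe also proposed comparing the two embeddings by the Chernoff information between the limiting Gaussians.

A remark in \cite{tp} points out that the limiting covariances can be singular. The example there has two blocks with no edges between them. Both Chernoff informations are then infinite, and the authors conclude that the factor of four in favor of LSE, found for within-block variances in \cite{sarkar}, is misleading for that model. The example is disconnected, and its clusters lie exactly in proper subspaces. Singularity is much more common than this. If the block probability matrix is invertible, any zero entry produces it, and zero entries are built into multipartite, layered and chain-like networks. We therefore ask: \emph{how thick is a cluster in the null directions of its limiting covariance, and what is its shape there?}

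The first-order theory has since been extended to indefinite models \cite{grdpg}, to weaker signals \cite{xie} and to other degree normalizations \cite{fan,park}. These results describe fluctuations on a single scale. Series expansions of eigenvectors appear in \cite{cape-spn}. Xie and Zhang \cite{xz} obtained a second-order entrywise expansion, for simple eigenvalues and polynomially growing degrees, and used it for bias and Edgeworth corrections. The detailed study of Chernoff ratios in \cite{cape} assumes that all block probabilities are positive. The closest work is that of Modell et al.\ \cite{modell}. They show that each part of a multipartite graph is embedded near a subspace, with an error bounded at the first-order rate up to logarithms, and exactly in a subspace if the graph is bipartite. To our knowledge, neither the order nor the law of the fluctuations in the null directions has been determined.

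We determine both, for ASE and LSE. The block probability matrix may have any rank, signature and pattern of zeros, and the degrees need only grow faster than $\log n$. There can be arbitrarily many scales. The number of axes on each scale is obtained by following walks in the graph of nonzero block probabilities, and the fluctuations on all scales are jointly Gaussian. These thin directions matter for inference. They make the Chernoff information finite, and they can change its leading term.

Section~\ref{sec:setting} describes the model and recalls the first-order theory. Section~\ref{sec:limit} states the multiscale limit theorem and sketches its proof. Section~\ref{sec:inference} treats dimension reduction and Chernoff information, and Section~\ref{sec:summary} lists some open cases. Complete proofs are in the appendices.

\section{Background and Setting}\label{sec:setting}

\begin{definition}[Stochastic blockmodel]
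Let $\B\in[0,1]^{K\times K}$ be symmetric, of rank $d$, with no zero row. Fix labels $\tau_1,\dots,\tau_n\in[K]$ and put $I_k=\{i:\tau_i=k\}$ and $n_k=|I_k|$. Given $\rho_n\in(0,1]$, the adjacency matrix $\A=(a_{ij})$ is symmetric with zero diagonal, and the $a_{ij}$ with $i<j$ are independent $\mathrm{Bernoulli}(\rho_nB_{\tau_i\tau_j})$. The \emph{block graph} has vertex set $[K]$, with $k\sim l$ when $B_{kl}>0$. It may have loops.
\end{definition}

Throughout, $\B$ is fixed and
\begin{equation}\label{eq:assume}
n_k/n\to\pi_k>0,\qquad \rho_n\to\rho\in[0,1],\qquad \rho\max_{k,l}B_{kl}<1,\qquad n\rho_n/\log n\to\infty .
\end{equation}
Independent random labels are covered by conditioning. We write $\eps=(n\rho_n)^{-1/2}$. The symbols $\OP$ and $\oP$ have their usual meanings, and ``with high probability'' means with probability tending to one. All objects need only be defined on an event of high probability.

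\begin{definition}[Spectral embeddings]
For ASE put $\chi=0$ and $\HH=\A/(n\rho_n)$. For LSE put $\chi=1$ and $\HH=\mathbf D^{-1/2}\A\mathbf D^{-1/2}$, where $\mathbf D$ is the diagonal matrix of degrees. Let the diagonal matrix $\Lambda$ hold the $d$ eigenvalues of $\HH$ of largest modulus, and let $\mathbf U$ hold corresponding orthonormal eigenvectors. The embedding is $\Y=\sqrt n\,\mathbf U|\Lambda|^{1/2}$, with rows $Y_i\in\R^d$. The mean and covariance of cluster $k$ are
\[
\bar Y_k=\frac1{n_k}\sum_{i\in I_k}Y_i,\qquad
\hat\Sigma_k=\frac1{n_k}\sum_{i\in I_k}(Y_i-\bar Y_k)(Y_i-\bar Y_k)^\top .
\]
\end{definition}

In the notation of \cite{tp}, $\Y$ is $\rho_n^{-1/2}\hat{\mathbf X}$ or $n^{1/2}\breve{\mathbf X}$. With this scaling the cluster centers are of order one.

We treat both embeddings at once by setting
\[
m_k=\Bigl(\sum_l\pi_lB_{kl}\Bigr)^{\chi},\qquad
T_{kl}=\frac{\pi_lB_{kl}}{\sqrt{m_km_l}},\qquad
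s_{kl}=\frac{\pi_lB_{kl}(1-\rho B_{kl})}{m_km_l}.
\]
By \eqref{eq:assume}, $s_{kl}>0$ exactly when $k\sim l$. The matrix $T$ is self-adjoint for $\langle f,g\rangle_\pi=\sum_k\pi_kf(k)g(k)$. Its range $V\subset\R^K$ has dimension $d$, and negative powers of $T$ are taken on $V$. We give $V$ the inner product
\[
\langle f,g\rangle_*=\langle f,|T|^{-1}g\rangle_\pi .
\]
An element $f\in V$ stands for a direction in the embedding space, and $f(k)$ is the limiting coordinate of the $k$th center in that direction.

\subsection{First-order limit results}

Suppose for the moment that $B_{kl}=\nu_k^\top\nu_l$ with $\nu_k\in\R^d$. The theorems in \cite{athreya,tp} state that, when $n\rho_n=\omega(\log^4n)$ and $i\in I_k$, the vector $\eps^{-1}Y_i$ is asymptotically $\mathcal N(0,\Sigma_k)$ after rotation and centering. The map sending $v$ to $f=(v^\top\nu_l/\sqrt{m_l})_l$ is an isometry from $\R^d$ onto $V$. Under this map their covariance formulas become
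\begin{equation}\label{eq:first}
v^\top\Sigma_kv=\sum_l s_{kl}\Bigl((T^{-1}f)(l)-\frac\chi2\sqrt{\frac{m_l}{m_k}}\,f(k)\Bigr)^2 .
\end{equation}
Only neighbors of $k$ contribute to the sum, so the rank of $\Sigma_k$ is at most the number of these neighbors. Our proofs do not use the first-order theorems.

\section{Limit results in the null directions}\label{sec:limit}

Let $S$ be a nonempty set of blocks. For $r\ge0$ define
\begin{align*}
N_r&=\{\text{endpoints of the walks of length exactly $r$ in the block graph that start in }S\},\\
d_r&=\text{the rank of the rows of $\B$ indexed by }N_r,\\
V_r&=\{f\in V:\ T^{-r}f\text{ vanishes on }N_r\}.
\end{align*}
Then $\dim V_r=d-d_r$. If $g$ vanishes on $N_{r+1}$ then $Tg$ vanishes on $N_r$. Hence $V_{r+1}\subset V_r$ and $d_r$ is nondecreasing. Let $R\ge1$ be the first positive index at which $d_r$ takes its largest value, and put
\[
p_1=d_1,\qquad p_r=d_r-d_{r-1}\quad(2\le r\le R).
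\]
If the block graph is connected and not bipartite, then $N_r=[K]$ for large $r$, and so $d_R=d$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}, fix a block $k$ and take $S=\{k\}$. For either embedding there are random orthogonal matrices $\W_n$ with the following properties. For $i\in I_k$ write
\[
\W_n(Y_i-\bar Y_k)=\bigl(Y_i^{(1)},\dots,Y_i^{(R)},Y_i^{(\infty)}\bigr)\in\R^{p_1}\times\dots\times\R^{p_R}\times\R^{d-d_R}.
\]
With high probability $Y_i^{(\infty)}=0$ for all $i\in I_k$. For every deterministic sequence $i=i_n\in I_k$,
\begin{equation}\label{eq:clt}
\Bigl((n\rho_n)^{1/2}Y_i^{(1)},\ n\rho_nY_i^{(2)},\ \dots,\ (n\rho_n)^{R/2}Y_i^{(R)}\Bigr)
\overset{\mathrm d}{\longrightarrow}\mathcal N\bigl(0,\Sigma_k^{(1)}\oplus\dots\oplus\Sigma_k^{(R)}\bigr),
\end{equation}
where the matrices $\Sigma_k^{(r)}$, defined in Section~\ref{sec:cov}, are positive definite. The empirical distribution over $I_k$ of the vectors in \eqref{eq:clt} converges weakly in probability to the same law, and their sample covariance converges in probability to its covariance.
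\end{theorem}

The following consequence does not involve the rotation $\W_n$.

\begin{corollary}\label{cor:eig}
In the setting of Theorem~\ref{thm:main}, list the eigenvalues of $\hat\Sigma_k$ in decreasing order and split them into groups of sizes $p_1,\dots,p_R,d-d_R$. For $r\le R$, the $r$th group multiplied by $(n\rho_n)^r$ converges in probability to the eigenvalues of $\Sigma_k^{(r)}$. The last group is zero with high probability. Moreover, with $\dagger$ denoting the pseudoinverse,
\[
(Y_i-\bar Y_k)^\top\hat\Sigma_k^{\dagger}(Y_i-\bar Y_k)
\]
is asymptotically chi-squared with $d_R$ degrees of freedom.
\end{corollary}

Suppose that $\B$ is invertible with positive diagonal, as it is when $\B$ is positive definite. Then $N_r$ is the ball of radius $r$ about $k$, and $d_r=|N_r|$. Corollary~\ref{cor:eig} therefore takes the following form.

\begin{corollary}\label{cor:dist}
Let $\B$ be invertible with positive diagonal, and let the block graph be connected. For either embedding, the eigenvalues of $\hat\Sigma_k$ can be indexed as $\hat\lambda_{k1},\dots,\hat\lambda_{kK}$ so that, for every $l$,
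\[
(n\rho_n)^{\max\{1,\operatorname{dist}(k,l)\}}\,\hat\lambda_{kl}
\]
converges in probability to a positive constant. In particular, so does $(n\rho_n)^{1+\sum_l\operatorname{dist}(k,l)}\det\hat\Sigma_k$.
\end{corollary}

Thus the shape of a single cluster reveals how many blocks lie at each distance from it. For a chain of $K$ blocks with $\rho_n=1$, the cluster at either end has standard deviations of orders
\[
n^{-1/2},\ n^{-1/2},\ n^{-1},\ n^{-3/2},\ \dots,\ n^{-(K-1)/2}.
\]

\subsection{The limiting covariances}\label{sec:cov}

To each walk $\gamma=(k_0,\dots,k_r)$ in the block graph, of length $r\ge0$, attach a symbol $e_\gamma$ and the weight $s_\gamma=\prod_{t=1}^rs_{k_{t-1}k_t}$. We work with finite linear combinations of these symbols and identify $f\in\R^K$ with $\sum_lf(l)e_{(l)}$. Define linear maps by
\[
\cE e_\gamma=\sum_{l\sim k_0}e_{(l,k_0,\dots,k_r)}+s_{k_1k_0}e_{(k_1,\dots,k_r)},\qquad
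\cD f=\chi\sum_l\sum_{j\sim l}\sqrt{\frac{m_j}{m_l}}\,f(l)\,e_{(l,j)} .
\]
The last term of $\cE e_\gamma$ is absent when $r=0$. Let $Q$ fix the walks of positive length and act on $\R^K$ as the $\pi$-orthogonal projection onto $V^\perp$. For $f\in V$ put
\begin{equation}\label{eq:Phi}
\Phi_1f=\cE T^{-1}f-\tfrac12\cD f,\qquad
\Phi_rf=(Q\cE)^{r-1}\bigl(\cE T^{-r}f-\cD T^{1-r}f\bigr)\quad(r\ge2).
\end{equation}
Let $\zeta_\gamma\sim\mathcal N(0,s_\gamma)$ be independent, one for each walk of positive length. For $\varphi=\sum c_\gamma e_\gamma$, let $\zeta_k(\varphi)$ be the sum of $c_\gamma\zeta_\gamma$ over the walks of positive length that start at $k$.

Given $S$, put $F_1=V\ominus V_1$ and $F_r=V_{r-1}\ominus V_r$ for $2\le r\le R$. Complements are taken for $\langle\cdot,\cdot\rangle_*$, and $\dim F_r=p_r$. An \emph{adapted basis} $f_1,\dots,f_d$ of $V$ lists orthonormal bases of $F_1,\dots,F_R,V_R$ in this order. The \emph{level} $r_a$ of $f_a$ is $r$ if $f_a\in F_r$, and $\infty$ if $f_a\in V_R$. For $k\in S$ define
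\begin{equation}\label{eq:Gamma}
\Gamma_k=\text{the covariance matrix of }\bigl(\zeta_k(\Phi_{r_a}f_a)\bigr)_{a\le d_R}.
\end{equation}
When $S=\{k\}$, we let $\Sigma_k^{(r)}$ be the conditional covariance of the level $r$ coordinates of this Gaussian vector, given its coordinates of lower level.

As a quadratic form on $F_1$, $\Sigma_k^{(1)}$ is the right side of \eqref{eq:first}. For $r\ge2$ and $f\in F_r$, Lemma~\ref{lem:nondeg} gives
\begin{equation}\label{eq:lower}
\Sigma_k^{(r)}(f,f)\ \ge\ \sum_l(s^r)_{kl}\,(T^{-r}f)(l)^2 ,\qquad\text{with equality for }r=2,
\end{equation}
where $s^r$ is the $r$th power of the matrix $(s_{kl})$.

\begin{remark}
Consider ASE with $\rho_n=1$, three blocks of equal size and
\[
\B=\begin{bmatrix}p&q&0\\q&p&q\\0&q&p\end{bmatrix},\qquad 0<\sqrt2\,q<p<1 .
\]
For $k=1$, the space $F_2$ is spanned by $f=T(0,0,1)^\top$. We have $\|f\|_*^2=p/9$ and $T^{-2}f=3(q^2,-pq,p^2-q^2)^\top/\det\B$. With $a=p(1-p)$ and $b=q(1-q)$, Eq.~\eqref{eq:lower} yields
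\[
n^2\lambda_{\min}(\hat\Sigma_1)\overset{\mathbb P}{\longrightarrow}
\frac{9\,[(a^2+b^2)q^4+2ab\,p^2q^2+b^2(p^2-q^2)^2]}{p^3(p^2-2q^2)^2}.
\]
\end{remark}

\subsection{Proof sketch for Theorem~\ref{thm:main}}

The main difficulty is to locate the thin directions. If a direction of level $r$ is tilted by much more than $\eps^{r-1}$, the first-order fluctuations can swamp it. We construct these directions from the observed matrix, which avoids expanding eigenvalues and eigenvectors to that accuracy.

Let $\Pi=\mathbf U\mathbf U^\top$ and $\Pi^\perp=\I-\Pi$. Every vector in the range of $\Pi$ is a linear coordinate of the embedding. Suppose that $x\in\R^n$ vanishes on the blocks in $N_{r-1}$. No walk of length $r-1$ in the graph leads from $I_k$ to the support of $x$, so $\HH^{r-1}x$ vanishes on $I_k$. This gives the exact identity
\begin{equation}\label{eq:key}
\HH^{r-1}\Pi x=-(\HH\Pi^\perp)^{r-1}\Pi^\perp x\qquad\text{on }I_k .
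\end{equation}
For suitable $x$, the left side is a coordinate of the embedding that is of order one on the whole graph. The right side is a product of $r$ factors of order $\eps$, and each factor needs to be known only to leading order. The product is then approximated by sums over self-avoiding walks, which are asymptotically independent Gaussians. The walks of length $r$ occur at no lower level, so no further cancellation is possible.

Several ingredients are familiar from other settings. The locality of polynomials in a sparse matrix underlies decay estimates for spectral projectors \cite{benzi}. The operator $\cE$ is the Fock space model of a random matrix with a variance profile \cite{shl}. Gaussian limits for sums over trees appear in the analysis of iterative algorithms \cite{blm,jp}. We prove the versions that we need.

\section{Subsequent Inference}\label{sec:inference}

Theorem~\ref{thm:main} shows that a Gaussian describes a cluster in every direction in which the cluster has any width. We now give two further applications.

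\subsection{Dimension reduction within a group of blocks}

The method of \cite{modell} applies uncentered principal component analysis to each part of a multipartite graph. For blockmodels, the next result gives the exact order of every component that the method keeps or discards.

\begin{proposition}\label{prop:group}
Assume \eqref{eq:assume} and let $S$ be any nonempty set of blocks. For either embedding, the matrix $n^{-1}\sum_{i:\tau_i\in S}Y_iY_i^\top$ has $d_0$ eigenvalues of order one and $d_r-d_{r-1}$ eigenvalues of order $(n\rho_n)^{-r}$ for $1\le r\le R$. Its other eigenvalues are zero. These statements hold with high probability, and each order is both an upper and a lower bound.
\end{proposition}

\subsection{Chernoff information between the fitted Gaussians}

Suppose that the block graph is connected and not bipartite, and fix $k\ne l$. By Corollary~\ref{cor:eig}, $\hat\Sigma_k$ and $\hat\Sigma_l$ are invertible with high probability. Put $\hat\Sigma(t)=t\hat\Sigma_k+(1-t)\hat\Sigma_l$. The Chernoff information between $\mathcal N(\bar Y_k,\hat\Sigma_k)$ and $\mathcal N(\bar Y_l,\hat\Sigma_l)$ is
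\begin{equation}\label{eq:chernoff}
\hat C_{kl}=\sup_{0<t<1}\Bigl[\frac{t(1-t)}2(\bar Y_k-\bar Y_l)^\top\hat\Sigma(t)^{-1}(\bar Y_k-\bar Y_l)
+\frac12\log\frac{\det\hat\Sigma(t)}{(\det\hat\Sigma_k)^t(\det\hat\Sigma_l)^{1-t}}\Bigr].
\end{equation}
The criterion of \cite{tp} uses the first-order Gaussians in place of the fitted ones. It is infinite whenever $\Sigma_k$ and $\Sigma_l$ have different ranges, since those Gaussians are then mutually singular.

Take an adapted basis for $S=\{k,l\}$ and the corresponding matrices \eqref{eq:Gamma}. Put $\Gamma(t)=t\Gamma_k+(1-t)\Gamma_l$ and $\delta=(f_a(k)-f_a(l))_{a\le d}$, and define
\[
c_{kl}=\sup_{0<t<1}\frac{t(1-t)}2\,\delta^\top\Gamma(t)^{-1}\delta .
\]
Let $c_{kl}^0$ be the same expression with $\delta$ and $\Gamma(t)$ restricted to the coordinates of level one. This is the value obtained from the first-order covariances by dropping the logarithm and using a pseudoinverse.

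\begin{theorem}\label{thm:chernoff}
Assume \eqref{eq:assume}, and let the block graph be connected and not bipartite. Suppose that rows $k$ and $l$ of $\B$ differ. For either embedding,
\[
\frac{\hat C_{kl}}{n\rho_n}\overset{\mathbb P}{\longrightarrow}c_{kl},\qquad 0<c_{kl}^0\le c_{kl}<\infty .
\]
Moreover:
\begin{enumerate}
\item[(a)] If $d_2=d$ for $S=\{k,l\}$, then $c_{kl}=c_{kl}^0$.
\item[(b)] If $\B$ is invertible and no block $j$ satisfies both $j\sim k$ and $j\sim l$, then
\[
c_{kl}=\frac{4^\chi}{2}\max\{\kappa_k,\kappa_l\},\qquad \kappa_k=\sum_j\frac{\pi_jB_{kj}}{1-\rho B_{kj}} .
\]
In particular $\hat C_{kl}^{\mathrm{LSE}}/\hat C_{kl}^{\mathrm{ASE}}\to4$ in probability.
\item[(c)] Let $\rho=0$, $K=5$ and $\pi_j=1/5$. Let $\B$ be tridiagonal, with diagonal entries $p$ and adjacent entries $q$, where $p\ge2q>0$. Then $c_{12}>c_{12}^0$ for ASE.
\end{enumerate}
\end{theorem}

Part (b) shows that the factor of four, which an infinite term hides in the disconnected example of \cite{tp}, is the actual limit for distant blocks of a connected model. Part (c) shows that a pseudoinverse does not always repair the first-order formula. In that example a direction of width $(n\rho_n)^{-3/2}$ changes the leading term of $\hat C_{12}$. The theorem concerns the Gaussian criterion \eqref{eq:chernoff}. We do not claim that $c_{kl}$ is the exponent of a misclassification probability, which is a question about large deviations.

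\section{Summary and Conclusions}\label{sec:summary}

When zero block probabilities make a limiting covariance singular, the cluster is Gaussian on the scales $(n\rho_n)^{-r/2}$. The multiplicities of these scales are the increments of the ranks $d_r$, and they are the same for ASE and LSE. The choice of embedding changes only the constants. Exactly flat directions occur only when the block graph is disconnected or bipartite.

We have not treated edge probabilities equal to one, which also make covariances singular. Walks can cross such edges, so \eqref{eq:key} does not apply to them. It would also be of interest to let some entries of $\B$ tend to zero with $n$, and to let $K$ grow. The latter is a step towards latent position graphs with compactly supported kernels.

\appendix

\section{Sums over self-avoiding walks}

On $\R^n$ we use $\langle x,y\rangle_n=x^\top y/n$. Error terms refer to the associated norm $\|\cdot\|_n$ for vectors in $\R^n$, and to the spectral norm for matrices. For $f\in\R^K$ let $\Z f=(f(\tau_i))_{i\le n}$.

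Define $m^{(n)}$, $T_n$ and $V^{(n)}$ like $m$, $T$ and $V$, with $n_k/n$ in place of $\pi_k$. Then $V^{(n)}=\operatorname{diag}(m^{(n)})^{-1/2}\operatorname{range}(\B)$. Hence the entrywise rescaling
\[
f\mapsto f^{(n)}=(m/m^{(n)})^{1/2}f
\]
maps $V$ onto $V^{(n)}$, preserves zeros, and satisfies $f^{(n)}\to f$. Since $T_n\to T$ and all these matrices have rank $d$, the inverses of $T_n$ on $V^{(n)}$ converge as well.

Let $\E$ be the symmetric matrix with zero diagonal and
\[
E_{ij}=\eps\,(a_{ij}-\rho_nB_{\tau_i\tau_j})\big/\bigl(m^{(n)}_{\tau_i}m^{(n)}_{\tau_j}\bigr)^{1/2}\qquad(i\ne j).
\]
Note that $E_{ij}=0$ unless $\tau_i\sim\tau_j$. For a walk $\gamma=(k_0,\dots,k_r)$, let $\xi_\gamma\in\R^n$ vanish outside $I_{k_0}$, and for $i_0\in I_{k_0}$ put
\[
\xi_\gamma(i_0)=\sum E_{i_0i_1}E_{i_1i_2}\cdots E_{i_{r-1}i_r}.
\]
The sum is over $i_t\in I_{k_t}$ with $i_0,\dots,i_r$ distinct, and it equals $1$ when $r=0$. Extend $e_\gamma\mapsto\xi_\gamma$ to a linear map $\xi$. In particular $\xi(f)=\Z f$ for $f\in\R^K$.

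\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(i)] Fix finitely many walks $\gamma$ of positive length starting at $k$. The empirical distribution of $(\xi_\gamma(i))_\gamma$ over $i\in I_k$ converges in probability to the law of $(\zeta_\gamma)_\gamma$, both weakly and in every moment.
\item[(ii)] For every finite combination $\varphi$ of walks, $\E\,\xi(\varphi)=\xi(\cE\varphi)+\oP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a counting estimate. Fix one root in $[n]$, or two distinct roots. Consider a tuple of walks on $[n]$ that start at the roots and have total length $L$, and weight it by the product of the entries of $\E$ along the walks. Group the tuples by their pattern of coinciding vertices. Suppose that the union of the walks has $e$ distinct edges and $v$ vertices other than the roots. Every component contains a root, so $v\le e$. Equality holds exactly when the union is a forest with the roots in different components.

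The expected weight is zero unless each edge is used at least twice, which forces $2e\le L$. Since $\mathbb E|E_{ij}|^u=O(\rho_n\eps^u)$ for each $u\ge2$, the pattern contributes
\[
O(n^v\rho_n^e\eps^L)=O(n^{v-e}\eps^{L-2e}).
\]
A pattern therefore contributes $o(1)$ unless it is a forest that separates the roots and in which every edge is used exactly twice.

(i) Apply this to a mixed moment of the variables $\xi_\gamma(i)$ and $\xi_\gamma(i')$, where $i\ne i'$ lie in $I_k$. In a forest, two self-avoiding walks from a root that share an edge share all earlier edges. In a surviving pattern the walks are thus paired by their first edges. Paired walks must coincide, because no other walk can use their later edges. Conversely, each pairing of walks with the same root and the same type $\gamma$ gives one surviving pattern.

For distinct $u\in I_j$ and $u'\in I_{j'}$ we have $n_{j'}\operatorname{Var}(E_{uu'})\to s_{jj'}$. So each pair contributes a factor $s_\gamma+o(1)$. The limit is Wick's formula for two independent copies of $(\zeta_\gamma)_\gamma$. Every empirical moment therefore has the Gaussian limit in mean, and its variance tends to zero. Weak convergence follows because a Gaussian law is determined by its moments.

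(ii) It suffices to take $\varphi=e_\gamma$ with $\gamma=(k_0,\dots,k_r)$. For $r=0$ the identity is exact. Let $r\ge1$ and $i\in I_l$ with $l\sim k_0$. On all other blocks both sides vanish. The entry $(\E\xi_\gamma)(i)$ is a sum over walks $(i,i_0,\dots,i_r)$ with $i_0\ne i$ and $i_0,\dots,i_r$ distinct. There are three kinds of terms.

The terms with $i\notin\{i_1,\dots,i_r\}$ add up to $\xi_{(l,k_0,\dots,k_r)}(i)$. The terms with $i=i_t$ for some $t\ge2$ contain a cycle, so their sum has second moment $o(1)$ by the counting estimate. The terms with $i=i_1$ add up to
\[
\Bigl(\sum_{j\in I_{k_0}}E_{ij}^2\Bigr)\xi_{(k_1,\dots,k_r)}(i),
\]
less those terms of this product in which $j=i_t$ for some $t\ge2$. The subtracted terms use an edge three times if $t=2$, and contain a cycle if $t\ge3$. Their sum also has second moment $o(1)$.

For $i\in I_{k_1}$, the sum in parentheses has mean $s_{k_1k_0}+o(1)$. Its summands are independent, nonnegative and $O(\eps^2)$, so its fourth central moment is $O(\eps^4)$. The other factor has bounded fourth moment by the proof of (i). By Cauchy--Schwarz we may replace the sum by $s_{k_1k_0}$, with a mean square error of $o(1)$. All these bounds are uniform in $i$. Averaging over $i$ and applying Markov's inequality proves (ii).
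\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $S$ be arbitrary, $1\le r\le R$ and $0\ne f\in F_r$. Then $\Phi_rf$ contains no walk longer than $r$, and it has a nonzero coefficient on some walk of length $r$ starting in $S$. Consequently $\sum_{k\in S}\Gamma_k$ is positive definite. For $S=\{k\}$, the matrices $\Sigma_k^{(r)}$ are positive definite and \eqref{eq:lower} holds.
\end{lemma}

\begin{proof}
Put $g=T^{-r}f$. Since $f\notin V_r$, the function $g$ does not vanish identically on $N_r$. The bound on the lengths is clear from \eqref{eq:Phi}.

For $r\ge2$, a walk $(k_0,\dots,k_r)$ arises only by prepending a block at every step. Its coefficient is therefore
\[
g(k_r)-\chi\,(m_{k_r}/m_{k_{r-1}})^{1/2}(Tg)(k_{r-1}).
\]
If $k_0\in S$ then $k_{r-1}\in N_{r-1}$, where $Tg$ vanishes because $f\in V_{r-1}$. So the coefficient is $g(k_r)$, which is nonzero for some such walk.

For $r=1$, suppose that $g(j)=\frac\chi2(m_j/m_k)^{1/2}f(k)$ for all $k\in S$ and $j\sim k$. When $\chi=1$ we have
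\begin{equation}\label{eq:stoch}
\sum_jT_{kj}(m_j/m_k)^{1/2}=1 .
\end{equation}
For either value of $\chi$, multiplying by $T_{kj}$ and summing over $j$ thus gives $f(k)=\frac\chi2f(k)$. Hence $f(k)=0$, and $g$ vanishes on $N_1$, a contradiction.

In a nontrivial combination of the $\Phi_{r_a}f_a$, the longest walks of the highest level present cannot cancel. As all $s_\gamma$ are positive, $\sum_{k\in S}\Gamma_k$ is positive definite. For $S=\{k\}$, so are the conditional covariances $\Sigma_k^{(r)}$.

Finally, for $r\ge2$ the length $r$ part of $\zeta_k(\Phi_rf)$ has the variance on the right of \eqref{eq:lower}. It is independent of the shorter part and of all lower levels, which proves the inequality. Equality holds for $r=2$ because $\Phi_2f$ contains only walks of lengths $0$ and $2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:eig} and Proposition~\ref{prop:group}}

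\subsection{Construction of the thin directions}

Write $I_S=\bigcup_{k\in S}I_k$. An identity ``on $I_S$'' refers to vectors whose other entries have been set to zero.

\begin{proposition}\label{prop:expand}
Let $f_1,\dots,f_d$ be an adapted basis for $S$. There are random vectors $v_1,\dots,v_d\in\R^d$, whose Gram matrix tends in probability to the identity, such that on $I_S$
\[
\Y v_a=\begin{cases}
\Z f_a^{(n)}+\eps\,\xi(\Phi_1f_a)+\oP(\eps)&\text{if }r_a=1,\\
\eps^{r_a}\xi(\Phi_{r_a}f_a)+\oP(\eps^{r_a})&\text{if }2\le r_a\le R,\\
0\ \text{ with high probability}&\text{if }r_a=\infty .
\end{cases}
\]
Relabeling the vertices within blocks permutes the entries of each $\Y v_a$ accordingly and leaves the Gram matrix unchanged.
\end{proposition}

\begin{proof}
\emph{Step 1: operator estimates.} Theorem~5.2 of \cite{lei} states the following. If a graph on $n$ vertices has independent edges with probabilities at most $u/n$, where $u\ge\log n$, then $\|\A-\mathbb E\A\|\le C\sqrt u$ with probability at least $1-1/n$, for an absolute constant $C$. Hence $\|\E\|=\OP(1)$.

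Let $\Theta$ be the positive diagonal matrix with $\Theta_{ii}^2=\bigl(D_{ii}/(n\rho_nm^{(n)}_{\tau_i})\bigr)^\chi$. Since $n\rho_n/\log n\to\infty$, Chernoff's bound and a union bound give $\Theta=\I+\oP(1)$. Let $\HH_0$ have entries $n^{-1}B_{\tau_i\tau_j}(m^{(n)}_{\tau_i}m^{(n)}_{\tau_j})^{-1/2}$. Then $\HH_0\Z=\Z T_n$, the range of $\HH_0$ is $\Z V^{(n)}$, and its nonzero eigenvalues are those of $T_n$. The diagonal of $\HH_0$ is $O(1/n)=O(\eps^2)$, so
\begin{equation}\label{eq:H}
\HH=\Theta^{-1}\bigl(\HH_0+\eps\E+O(\eps^2)\bigr)\Theta^{-1}.
\end{equation}

The matrix $\HH_1=\Theta^{-1}\HH_0\Theta^{-1}$ has rank $d$. It satisfies $\HH_1=\HH_0+\oP(1)$ and $\HH=\HH_1+\OP(\eps)$. By Weyl's inequality, $d$ eigenvalues of $\HH$ are bounded away from zero with high probability, and the others are $\OP(\eps)$. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the ranges of $\HH_0$ and $\HH_1$. The Davis--Kahan theorem gives
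\[
\Pi=\Pi_1+\OP(\eps),\qquad \Pi=\Pi_0+\oP(1).
\]
It follows that $\Pi^\perp\HH_1\Pi^\perp=\Pi^\perp\Pi_1\HH_1\Pi_1\Pi^\perp=\OP(\eps^2)$. Substituting in \eqref{eq:H}, we obtain
\begin{equation}\label{eq:bulk}
\HH\Pi^\perp=\Pi^\perp\HH\Pi^\perp=\eps\,\Pi_0^\perp\E\,\Pi_0^\perp+\oP(\eps).
\end{equation}
By Lemma~\ref{lem:walk}(i), each $\xi(\varphi)$ is $\OP(1)$, and the block means of $\xi_\gamma$ are $\oP(1)$ when $\gamma$ has positive length. Since $V^{(n)}\to V$, this gives
\begin{equation}\label{eq:Q}
\Pi_0^\perp\xi(\varphi)=\xi(Q\varphi)+\oP(1).
\end{equation}

\emph{Step 2: test vectors.} Put $\J=\Theta\Z$. The vector $\J f$ vanishes on every block on which $f$ vanishes. For $i\in I_l$, the definition of $\Theta$ gives
\[
\Theta_{ii}^2-1=\chi\eps\sum_{j\sim l}\bigl(m^{(n)}_j/m^{(n)}_l\bigr)^{1/2}\xi_{(l,j)}(i)+O(1/n).
\]
Thus $(\Theta^2-\I)\Z g_n=\eps\,\xi(\cD g)+\oP(\eps)$ for any deterministic $g_n\to g$ in $\R^K$. Multiplying by $(\Theta+\I)^{-1}=\frac12\I+\oP(1)$, we get
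\begin{equation}\label{eq:J}
\J g_n=\Z g_n+\tfrac\eps2\,\xi(\cD g)+\oP(\eps).
\end{equation}
From \eqref{eq:H} we also get
\begin{equation}\label{eq:HJ}
\begin{split}
\HH\J g_n-\J T_ng_n&=\Theta^{-1}\bigl(\eps\E\Z g_n-(\Theta^2-\I)\Z T_ng_n\bigr)+\OP(\eps^2)\\
&=\eps\,\xi(\cE g-\cD Tg)+\oP(\eps).
\end{split}
\end{equation}

Now suppose that $g_n\in V^{(n)}$. Apply $\Pi^\perp$ to \eqref{eq:HJ}, with $T_n^{-1}g_n$ in place of $g_n$. Since $\Pi^\perp\HH=\OP(\eps)$, this shows that $\Pi^\perp\J g_n=\OP(\eps)$. Consequently $\Pi^\perp\HH\J g_n=(\HH\Pi^\perp)\Pi^\perp\J g_n=\OP(\eps^2)$. Apply $\Pi^\perp$ to \eqref{eq:HJ} once more, this time with $g_n=T_n^{-1}h^{(n)}$ for some $h\in V$. Using \eqref{eq:Q} and the fact that $Q$ fixes walks of length one, we find
\begin{equation}\label{eq:leak}
\Pi^\perp\J h^{(n)}=-\eps\,\xi(\cE T^{-1}h-\cD h)+\oP(\eps).
\end{equation}

\emph{Step 3: finite levels.} Let $r=r_a\le R$. Put $h=T^{1-r}f_a$ and
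\[
y_a=\HH^{r-1}\Pi\J h^{(n)} .
\]
If $r=1$ then $y_a=\J f_a^{(n)}-\Pi^\perp\J f_a^{(n)}$, and the claimed expansion follows from \eqref{eq:J} and \eqref{eq:leak}.

If $r\ge2$ then $h^{(n)}$ vanishes on $N_{r-1}$. Also $H_{ij}=0$ unless $\tau_i\sim\tau_j$. Hence $\HH^{r-1}\J h^{(n)}=0$ on $I_S$. By \eqref{eq:bulk} and \eqref{eq:leak}, on $I_S$ we then have
\[
y_a=-(\HH\Pi^\perp)^{r-1}\Pi^\perp\J h^{(n)}
=\eps^r(\Pi_0^\perp\E\Pi_0^\perp)^{r-1}\xi(\cE T^{-1}h-\cD h)+\oP(\eps^r).
\]
Repeated use of Lemma~\ref{lem:walk}(ii), Eq.~\eqref{eq:Q} and $\|\E\|=\OP(1)$ turns the right side into $\eps^r\xi(\Phi_rf_a)+\oP(\eps^r)$.

\emph{Step 4: level $\infty$.} Every block has a neighbor, so $N_r\subset N_{r+2}$. Thus $N_{2r}$ equals a fixed set $S'\supset S$ for all large $r$, and no walk of length two joins $S'$ to its complement. If $f_a\in V_R$, then for large $r$ we have $f_a=T^{2r}g$ with $g=0$ on $S'$. Hence $f_a=0$ on $S'$.

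The coordinate projection onto $I_{S'}$ commutes with $\HH^2$. With high probability $\Pi$ is a spectral projection of $\HH^2$, and then it commutes with this coordinate projection too. So $y_a=\Pi\Z f_a$ vanishes on $I_{S'}\supset I_S$.

\emph{Step 5: the Gram matrix.} Every $y_a$ lies in the range of $\Pi$, so $y_a=\Y v_a$ for a unique $v_a$. Step 1 shows that $y_a=\Z f_a+\oP(1)$ on all of $[n]$. Fix a continuous function $\psi$ that vanishes near zero and equals $1/|x|$ near the nonzero eigenvalues of $T$. Approximation by polynomials gives $\psi(\HH)=\psi(\HH_0)+\oP(1)$. By the definition of $\Y$, with high probability
\[
v_a^\top v_b=\langle y_a,\psi(\HH)y_b\rangle_n=\langle f_a,f_b\rangle_*+\oP(1).
\]
The assertion about relabeling follows from this formula and the definitions of the $y_a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $S=\{k\}$. For $a\le d_R$ and $i\in I_k$ put $z_a(i)=\eps^{-r_a}v_a^\top(Y_i-\bar Y_k)$. Centering removes $\Z f_a^{(n)}$ and the walks of length zero from the expansions in Proposition~\ref{prop:expand}. Errors that are $\oP(1)$ in $\|\cdot\|_n$ change neither the weak limit of an empirical distribution nor the limits of its first two moments. By Lemma~\ref{lem:walk}(i), the empirical distribution of $(z_a(i))_a$ therefore converges in probability to $\mathcal N(0,\Gamma_k)$, together with its covariance.

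Under $\mathcal N(0,\Gamma_k)$, let $\beta_{ab}$ be the coefficients of the regression of coordinate $a$ on the coordinates $b$ with $r_b<r_a$. Put
\[
v_a'=v_a-\sum_{b:\,r_b<r_a}\beta_{ab}\,\eps^{r_a-r_b}v_b\quad(a\le d_R),\qquad v_a'=v_a\quad(a>d_R).
\]
Replacing $v_a$ by $v_a'$ replaces $z_a$ by $z_a'=z_a-\sum_b\beta_{ab}z_b$. The limiting covariance becomes $\bigoplus_r\Sigma_k^{(r)}$, which is positive definite by Lemma~\ref{lem:nondeg}. Since $v_a'=v_a+\oP(1)$, the Gram matrix still tends to the identity.

Apply Gram--Schmidt to $v_d',v_{d-1}',\dots,v_1'$, in this order. The result is an orthonormal basis of the form
\[
w_a=(1+\oP(1))\,v_a'+\sum_{b>a}\oP(1)\,v_b' .
\]
Because $r_b\ge r_a$ for $b>a$, passing from $v_a'$ to $w_a$ changes $z_a'$ by $\oP(1)$ in $\|\cdot\|_n$. For $a>d_R$, the vector $\Y w_a$ still vanishes on $I_k$. Let $\W_n$ have rows $w_a^\top$. This proves every assertion except \eqref{eq:clt}.

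The construction of $\Y\W_n^\top$ commutes with permutations of $I_k$, and these preserve the law of $\A$. So a given row in $I_k$ has the same law as a uniformly chosen row in $I_k$. Eq.~\eqref{eq:clt} now follows from the convergence of the empirical distribution. \qed

\subsection{Proofs of Corollary~\ref{cor:eig} and Proposition~\ref{prop:group}}

The sample covariance in Theorem~\ref{thm:main} converges to a positive definite limit. Hence, in the positive semidefinite order, $\W_n\hat\Sigma_k\W_n^\top$ lies between two multiples $1\pm\oP(1)$ of
\[
\eps^2\Sigma_k^{(1)}\oplus\dots\oplus\eps^{2R}\Sigma_k^{(R)}\oplus0 .
\]
The Courant--Fischer theorem gives the limits of the eigenvalues. The same comparison and \eqref{eq:clt} give the chi-squared limit. This proves Corollary~\ref{cor:eig}.

For Proposition~\ref{prop:group}, choose the basis of $F_1$ so that it contains a basis of $V_0\ominus V_1$. Reassign level $0$ to its other $d_0$ members and put $\varphi_a=f_a$ for them. Put $\varphi_a=\Phi_{r_a}f_a$ for the remaining $a\le d_R$. For $f_a\in V_0$ the vector $\Z f_a^{(n)}$ vanishes on $I_S$. So Proposition~\ref{prop:expand} gives $\eps^{-r_a}\Y v_a=\xi(\varphi_a)+\oP(1)$ on $I_S$ for all $a\le d_R$.

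Write $\varphi_a=\sum_\gamma c_{a\gamma}e_\gamma$. By Lemma~\ref{lem:walk}(i), the Gram matrix of these vectors on $I_S$ tends to the matrix with entries
\[
\sum_{\gamma:\,k_0\in S}\pi_{k_0}s_\gamma c_{a\gamma}c_{b\gamma}.
\]
This matrix is positive definite. Indeed, in a nontrivial combination of the $\varphi_a$, the highest level present contributes a nonzero coefficient on a walk from $S$. For positive levels this is Lemma~\ref{lem:nondeg}, and for level $0$ it follows from the definition of $V_0$. The vectors $\Y v_a$ with $a>d_R$ vanish on $I_S$, and the $v_a$ are asymptotically orthonormal. The Courant--Fischer theorem completes the proof. \qed

\section{Proof of Theorem~\ref{thm:chernoff}}

\emph{The limit.} The logarithmic term in \eqref{eq:chernoff} is nonnegative, by concavity of $\log\det$. By Corollary~\ref{cor:eig} it is $\OP(\log(1/\eps))$ uniformly in $t$, so it is negligible. Let $M_n(t)$ be the other term.

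Apply Proposition~\ref{prop:expand} with $S=\{k,l\}$, and note that $d_R=d$. Put $\mathbf G=[\eps^{-r_1}v_1\mid\dots\mid\eps^{-r_d}v_d]$, which is invertible with high probability. By Lemma~\ref{lem:walk}(i),
\[
\mathbf G^\top\hat\Sigma_k\mathbf G\to\Gamma_k,\qquad
\mathbf G^\top\hat\Sigma_l\mathbf G\to\Gamma_l,\qquad
\eps\,\mathbf G^\top(\bar Y_k-\bar Y_l)\to\delta
\]
in probability. In the last limit, the coordinates of level at least two are $\OP(\eps)$. They vanish in $\delta$ as well, because $V_1\subset V_0$. By Lemma~\ref{lem:nondeg}, $\Gamma(t)$ is positive definite for $0<t<1$. Hence, in probability and uniformly on compact subsets of $(0,1)$,
\[
\eps^2M_n(t)\to M(t):=\tfrac12t(1-t)\,\delta^\top\Gamma(t)^{-1}\delta .
\]

To control the endpoints, complete the square:
\[
2M_n(t)=\min_x\bigl[(1-t)(x-\bar Y_k)^\top\hat\Sigma_k^{-1}(x-\bar Y_k)+t\,(x-\bar Y_l)^\top\hat\Sigma_l^{-1}(x-\bar Y_l)\bigr].
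\]
So $M_n$ is concave and nonnegative, and therefore so is $M$. Any such function $F$ satisfies
\[
\sup_{(0,1)}F\le(1-u)^{-1}\sup_{[u,1-u]}F\qquad(0<u\le\tfrac12).
\]
It follows that $c_{kl}<\infty$. Letting $n\to\infty$ and then $u\to0$ gives $\eps^2\sup_tM_n(t)\to c_{kl}$.

We will use the variational formula
\begin{equation}\label{eq:var}
\delta^\top\Gamma(t)^{-1}\delta=\max_{\alpha\ne0}\frac{(\alpha^\top\delta)^2}{\alpha^\top\Gamma(t)\alpha}.
\end{equation}
Restricting $\alpha$ to level one shows that $c_{kl}\ge c^0_{kl}$. If $c_{kl}^0=0$ then $\delta=0$, so $B_{kj}/\sqrt{m_k}=B_{lj}/\sqrt{m_l}$ for all $j$. For LSE, summing against $\pi_j$ gives $m_k=m_l$, and for ASE this holds by definition. Rows $k$ and $l$ would then be equal. Hence $c_{kl}^0>0$.

\emph{Part (a).} Only levels one and two occur. Among walks of positive length, level one uses only length one and level two uses only length two. So $\Gamma(t)$ is block diagonal, and $c_{kl}=c_{kl}^0$.

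\emph{Part (b).} Since $\B$ is invertible, $Q$ annihilates all walks of length zero. The last edge of a walk is therefore never removed in a surviving term of \eqref{eq:Phi}. Let $r\ge2$, $f\in F_r$ and $g=T^{-r}f$. The coefficient of $e_{(k,j)}$ in $\Phi_rf$ is then its coefficient in $\cE g-\cD Tg$, multiplied by a number $b_{r,k}$ that does not depend on $j$. Each step changes the length by one, so $b_{r,k}=0$ for even $r$. For odd $r$ we have $k\in N_{r-1}$, so $(Tg)(k)=0$ and the coefficient is $b_{r,k}\,g(j)$.

Define
\[
\omega_k=2^\chi\sum_{j\sim k}\frac{T_{kj}}{s_{kj}}\zeta_{(k,j)},\qquad\text{so that}\qquad
\operatorname{Var}\omega_k=4^\chi\sum_{j\sim k}\frac{T_{kj}^2}{s_{kj}}=4^\chi\kappa_k .
\]
For $r\ge2$ and $f\in F_r$, the previous paragraph gives $\operatorname{Cov}(\omega_k,\zeta_k(\Phi_rf))=2^\chi b_{r,k}(Tg)(k)=0$, which equals $f(k)$. For $r=1$, Eq.~\eqref{eq:stoch} shows that this covariance is $2^\chi(1-\chi/2)f(k)=f(k)$. The same statements hold for $l$.

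With $\varphi=\sum_a\alpha_a\Phi_{r_a}f_a$ we thus have
\[
\alpha^\top\delta=\operatorname{Cov}(\omega_k,\zeta_k(\varphi))-\operatorname{Cov}(\omega_l,\zeta_l(\varphi)).
\]
Cauchy--Schwarz gives
\[
(\alpha^\top\delta)^2\le4^\chi\Bigl(\frac{\kappa_k}t+\frac{\kappa_l}{1-t}\Bigr)\,\alpha^\top\Gamma(t)\alpha ,
\]
with equality if $\zeta_k(\varphi)=\omega_k/t$ and $\zeta_l(\varphi)=-\omega_l/(1-t)$.

Equality is attainable. By Lemma~\ref{lem:nondeg}, the map from $f\in F_1$ to the coefficients of $\Phi_1f$ on the walks of length one from $S$ is injective. Since $k$ and $l$ have no common neighbor, the number of these walks is $|N_1|=\dim F_1$. The map is therefore onto. Hence $2M(t)=4^\chi((1-t)\kappa_k+t\kappa_l)$, and (b) follows.

\emph{Part (c).} Here $\B$ is positive definite and $T=(s_{kl})=\B/5$. Let $a$ and $b$ be the first two rows of $T$. At level one, the maximum in \eqref{eq:var} is attained by the projection of $Tu$ onto $F_1$, where
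\[
u(j)=\frac{a_j-b_j}{ta_j+(1-t)b_j}\quad(j\le3),\qquad u(4)=u(5)=0 .
\]
The projection changes neither $\zeta_1(\Phi_1Tu)$, nor $\zeta_2(\Phi_1Tu)$, nor the difference of means. Thus $2c_{12}^0$ is the supremum of
\[
t(1-t)\sum_{j\le3}\frac{(a_j-b_j)^2}{ta_j+(1-t)b_j}.
\]
This function extends smoothly to $[0,1]$ and vanishes at $0$. Its derivative at $1$ is $\frac15[q-(p-q)^2(p^{-1}+q^{-1})]<0$. Its maximum is therefore attained at some $t\in(0,1)$, which we now fix.

For $S=\{1,2\}$ we have $N_2=\{1,2,3,4\}$ and $N_3=[5]$. So $F_3$ is spanned by $T^3g$, where $Tg=(0,0,0,0,1)^\top$. We have $g(1)\ne0$, since otherwise the first four equations would force $g=0$. By \eqref{eq:Phi}, the coefficient of $e_{(k,j)}$ in $\Phi_3T^3g$ is $\sigma_kg(j)$, where $\sigma_k=\sum_js_{kj}$. The cross term of $\Gamma(t)$ between the level one maximizer and $T^3g$ is
\[
t\sigma_1\sum_ja_ju(j)g(j)+(1-t)\sigma_2\sum_jb_ju(j)g(j)=t(\sigma_1-\sigma_2)\,a_1g(1)\,\bigl(u(1)-u(2)\bigr).
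\]
Here we used $\sum_j(ta_j+(1-t)b_j)u(j)g(j)=(Tg)(1)-(Tg)(2)=0$ and $a_1g(1)+a_2g(2)=0$.

The cross term is nonzero, because $\sigma_2-\sigma_1=q/5$ and $u(1)>0>u(2)$. Adding a small multiple of $T^3g$ of the appropriate sign therefore lowers the denominator in \eqref{eq:var} and leaves the numerator unchanged. Hence $c_{12}>c_{12}^0$. \qed

\end{document}
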